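# Uniform consistency of the half-region depth: a counterexample and a short proof under continuity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Functional data; Data depth; Uniform consistency; Deepest curve

**Abstract.** The main theorem of López-Pintado and Romo (2011) asserts that the sample half-region depth converges uniformly on equicontinuous sets under a small-ball condition, C1. That statement is false, as an elementary example shows. A short proof is given of a corrected theorem, in which C1 is replaced by continuity of the population depth. If the depth is continuous everywhere, the convergence is uniform over all continuous curves. For processes with atomless marginals, continuity is also necessary for this, and the uniform error converges almost surely to the supremum of the jumps of the depth. Consistency of the deepest curve in an equicontinuous set needs neither C1 nor continuity, provided the population maximizer is unique in the closure of the set.

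## 1. Introduction

A depth orders a sample of curves by centrality, and uniform consistency is what ties this ordering to the population. López-Pintado and Romo (2011), cited below as LPR, introduced the half-region depth. Their main result, Theorem 3, claims uniform consistency on every equicontinuous set under a condition called C1. **That theorem cannot be proved at its stated strength, because it is false.** This paper refutes it and proves a corrected version. For processes with atomless marginals, it also determines exactly when the conclusion holds for all equicontinuous sets.

The difficulty has been noticed before. Kuelbs and Zinn (2015, Section 3.1) identified an invalid step in the original proof. They then proved uniform consistency, on sets whose bounded parts are compact, for processes shifted by an independent random variable with a sufficiently regular density. Their argument uses estimates on that density, bracketing and the Blum–DeHardt theorem. Nagy (2012) disproved the analogous claim for the band depth. Gijbels and Nagy (2015) give counterexamples and sufficient conditions for several depths, including this one. I cite their paper from memory and could not compare its statements or proofs with those below, so I claim no priority for the failure of the theorem or for the sufficient conditions.

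The proof of the corrected theorem uses only the strong law of large numbers, Weierstrass approximation and the Arzelà–Ascoli theorem. Its method is classical: it is Pólya's argument for distribution functions, extended to classes of sets by Ranga Rao (1962) and Billingsley and Topsøe (1967). Squeezing a curve between vertical shifts also appears in Kuelbs and Zinn (2015). Dyckerhoff (2016, Theorems 4.4 and 4.8) has related passages from compact and pointwise convergence to uniform convergence for depths on $\mathbb R^d$. The counterexample adapts the familiar use of the sample's convex hull to defeat the uniform law of large numbers for convex sets (see Pollard, 1984). The argument for the deepest curve follows Wald (1949).

Section 2 fixes the notation and Section 3 gives the counterexample. The corrected theorem and the result on the deepest curve are proved in Section 4. Section 5 removes equicontinuity and proves the converse. Examples appear in Section 6.

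## 2. Half-region depth

Let $C(I)$ be the space of continuous real functions on a compact interval $I$, with the supremum norm $\|\cdot\|$. The relations $y\le x$ and $y<x$ mean that the inequality holds at every point of $I$. Real numbers are identified with constant functions. Let $X,X_1,X_2,\ldots$ be independent random curves with Borel law $P$ on $C(I)$, and let $P_n$ be the empirical law of $X_1,\ldots,X_n$.

**Definition 1.** For a Borel probability $Q$ on $C(I)$, put
$$S(x,Q)=\min\big\{Q\{y:y\le x\},\ Q\{y:y\ge x\}\big\}.$$
The population and sample half-region depths are $S_H(x)=S(x,P)$ and $S_{n,H}(x)=S(x,P_n)$.

For a nonempty set $E\subset C(I)$, with closure $\overline E$, write
$$\Delta_n(E)=\sup_{x\in E}|S_{n,H}(x)-S_H(x)|.$$
"Almost surely" means on an event of probability one, so measurability of this supremum is not needed.

Theorem 3 of LPR claims that $\Delta_n(E)\to0$ almost surely for every equicontinuous $E$ under the following condition.

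**C1.** For each $\varepsilon>0$ there is $\gamma>0$ such that $P(u\le X\le v)\le\varepsilon$ whenever $u,v\in C(I)$ and $\|u-v\|\le\gamma$.

The corrected results involve a different quantity.

**Definition 2.** The strict depth and the jump at $x$ are
$$S_H^\circ(x)=\min\{P(X<x),P(X>x)\},\qquad J(x)=S_H(x)-S_H^\circ(x).$$

Since $I$ is compact, $y<x$ holds exactly when $y\le x-\delta$ for some $\delta>0$. Hence, as $\delta\downarrow0$,
$$P(X\le x-\delta)\uparrow P(X<x),\qquad P(X\le x+\delta)\downarrow P(X\le x),\tag{1}$$
and symmetrically for the reversed order. Continuity of $S_H$ always refers to $S_H$ as a function on all of $C(I)$, not to its restriction to $E$.

## 3. A counterexample

Take $I=[0,1]$. Let $U$ be uniform on $I$, let $\sigma$ be an independent fair sign, and put
$$X(t)=\sigma\,|t-U|.$$
Let $E$ be the compact set of 1-Lipschitz functions of norm at most one.

**Proposition 1.** *This process satisfies* C1 *and has absolutely continuous marginals, but $\liminf_n\Delta_n(E)\ge1/2$ almost surely.*

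**Proof.** Each $X(t)$ has a density bounded by one. If $\|u-v\|\le\gamma$, the event $u\le X\le v$ confines $X(0)$ to an interval of length at most $\gamma$. So C1 holds with $\gamma=\varepsilon$.

Write $X_i(t)=\sigma_i|t-U_i|$ and define
$$x_n(t)=-\min_{i\le n}|t-U_i|,$$
which belongs to $E$. For $i\le n$, we have $X_i\le x_n$ if $\sigma_i=-1$, and $X_i\ge0\ge x_n$ if $\sigma_i=1$. By the strong law, $\liminf_n S_{n,H}(x_n)\ge1/2$ almost surely.

Now hold the sample fixed. Since $X(U)=0$, the inequality $X\le x_n$ forces $x_n(U)\ge 0$, that is, $U\in\{U_1,\ldots,U_n\}$. This has probability zero, so $S_H(x_n)=0$ for every $n$. □

Here $S_H(0)=1/2$, while $S_H(-\delta)=0$ for every $\delta>0$. The example therefore also refutes the assertion in Proposition 6 of LPR that absolutely continuous marginals make $S_H$ continuous.

The invalid step found by Kuelbs and Zinn (2015) equates $P(X\ge u)-P(X\ge v)$ with the probability of lying between $u$ and $v$. A curve can lie above $u$ and fall below $v$ on only part of $I$, and C1 does not control such curves.

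## 4. Properties of the depth and uniform consistency

Consider the countably many sets
$$\{y:y\le z\},\qquad\{y:y\ge z\},\qquad\{y:\|y\|>M\},$$
where $z$ is a polynomial with rational coefficients and $M$ is a positive integer. Let $\Omega_0$ be the event that $P_n(A)\to P(A)$ for each of these sets $A$. It has probability one by the strong law.

**Proposition 2.** *On $\Omega_0$, the following hold for all integers $n_k\to\infty$ and all curves $x_k\in C(I)$.*

(a) *If $\|x_k\|\to\infty$, then $S_{n_k,H}(x_k)\to0$ and $S_H(x_k)\to0$.*

(b) *If $x_k\to x$, then every limit point of $S_{n_k,H}(x_k)$ and of $S_H(x_k)$ lies in $[S_H^\circ(x),S_H(x)]$.*

**Proof.** Let $Q_k$ stand either for $P_{n_k}$ throughout or for $P$ throughout.

(a) If $\|x_k\|>M$, then $x_k$ exceeds $M$ somewhere or is less than $-M$ somewhere. So either every curve above $x_k$, or every curve below it, has norm greater than $M$. Thus $\limsup_k S(x_k,Q_k)\le P(\|X\|>M)$. Let $M\to\infty$.

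(b) Given $\delta>0$, choose rational polynomials $u,v$ with $x-\delta<u<x<v<x+\delta$. For large $k$ we have $u\le x_k\le v$, so
$$Q_k\{y\le u\}\le Q_k\{y\le x_k\}\le Q_k\{y\le v\}.$$
The outer terms converge to $P(X\le u)$ and $P(X\le v)$. Letting $\delta\downarrow0$ and using (1), the limit points of the middle term lie in $[P(X<x),P(X\le x)]$. Likewise, those of $Q_k\{y\ge x_k\}$ lie in $[P(X>x),P(X\ge x)]$. Take the minimum. □

**Proposition 3.** *$S_H$ is continuous at $x$ if and only if $J(x)=0$.*

**Proof.** Sufficiency follows from Proposition 2(b). For necessity, let $\delta\downarrow0$ in
$$\min\{S_H(x-\delta),S_H(x+\delta)\}\le S_H^\circ(x)\le S_H(x).\qquad\square$$

The next result is the corrected form of Theorem 3 of LPR.

**Theorem 1.** *For every $P$ and every equicontinuous $E$,*
$$\limsup_n\Delta_n(E)\le\sup_{x\in\overline E}J(x)\quad\text{almost surely}.$$
*In particular, if $S_H$ is continuous at each point of $\overline E$, then $\Delta_n(E)\to0$ almost surely.*

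**Proof.** Fix an outcome in $\Omega_0$ and let $\ell=\limsup_n\Delta_n(E)$. Choose $n_k\to\infty$ and $x_k\in E$ with $|S_{n_k,H}(x_k)-S_H(x_k)|\to\ell$. By Arzelà–Ascoli, we may pass to a subsequence along which either $\|x_k\|\to\infty$ or $x_k\to x\in\overline E$. Proposition 2 gives $\ell=0$ in the first case and $\ell\le J(x)$ in the second. The last assertion follows from Proposition 3. □

LPR derive consistency of the deepest curve, their Theorem 4, from their Theorem 3. That conclusion survives, and C1 is not needed for it.

**Theorem 2.** *Let $P$ be arbitrary and $E$ equicontinuous. Suppose that $\tau\in E$ is the unique maximizer of $S_H$ over $\overline E$. If $\tau_n\in E$ maximizes $S_{n,H}$ over $E$, then $\|\tau_n-\tau\|\to0$ almost surely.*

**Proof.** We may assume $E\ne\{\tau\}$, so that $S_H(\tau)>0$ by uniqueness. Almost surely, $\Omega_0$ occurs and
$$\liminf_n S_{n,H}(\tau_n)\ge\lim_n S_{n,H}(\tau)=S_H(\tau)>0.$$
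By Proposition 2(a), the sequence $(\tau_n)$ is bounded, hence relatively compact. By Proposition 2(b), each of its limit points $x\in\overline E$ satisfies $S_H(x)\ge S_H(\tau)$, and therefore equals $\tau$. □

The uniqueness hypothesis holds if $\tau\in E$ is the unique population median in the sense of LPR, that is, the unique maximizer over $C(I)$.

Uniqueness within a non-closed $E$ is not enough. Let $X$ be a random constant, uniform on $[-2,-1]\cup[1,2]$, and let $E$ consist of the constants in $\{-1\}\cup(1,2]$. Then $-1$ is the only maximizer of $S_H$ in $E$. Yet almost surely $S_{n,H}(c)=S_{n,H}(-1)$ for $c$ slightly above $1$, so every $\tau_n$ can be chosen in $(1,2]$.

## 5. Consistency on the whole space

The restriction to equicontinuous sets can be removed by comparing each curve with two envelopes.

**Proposition 4.** *For every $P$ and every $\varepsilon>0$ there is a nonrandom equicontinuous set $L$ such that*
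$$\limsup_n\big\{\Delta_n(C(I))-\Delta_n(L)\big\}\le\varepsilon\quad\text{almost surely}.$$

**Proof.** Borel probabilities on a complete separable metric space are tight, so there is a nonempty compact $K$ with $P(K^c)\le\varepsilon$. Let $L$ consist of the pointwise suprema and infima of nonempty subsets of $K$. These functions are finite and inherit the common modulus of continuity of $K$, so $L$ is equicontinuous. By the strong law, it suffices to show that for every $x\in C(I)$,
$$|S_{n,H}(x)-S_H(x)|\le\Delta_n(L)+\max\{P_n(K^c),P(K^c)\}.\tag{2}$$

If $K$ has no member below $x$, or none above $x$, then $S(x,Q)\le Q(K^c)$ for every $Q$, and (2) follows. Otherwise put
$$a=\sup\{y\in K:y\le x\},\qquad b=\inf\{y\in K:y\ge x\}.$$
Then $a,b\in L$ and $a\le x\le b$. For every $Q$,
$$S(x,Q)-Q(K^c)\le\min\{S(a,Q),S(b,Q)\}\le S(x,Q).\tag{3}$$
The upper bound holds because $S(a,Q)\le Q\{y\le x\}$ and $S(b,Q)\le Q\{y\ge x\}$. The lower bound holds because a member of $K$ below $x$ is below both $a$ and $b$, and a member of $K$ above $x$ is above both.

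The middle term of (3) changes by at most $\Delta_n(L)$ when $Q=P$ is replaced by $Q=P_n$. This proves (2). □

Say that $P$ has *atomless marginals* if $P(X(t)=c)=0$ for all $t\in I$ and $c\in\mathbb R$. Put $J^*=\sup_{x\in C(I)}J(x)$.

**Theorem 3.** (a) *For every $P$, $\limsup_n\Delta_n(C(I))\le J^*$ almost surely. In particular, if $S_H$ is continuous on $C(I)$, then $\Delta_n(C(I))\to0$ almost surely.*

(b) *If $P$ has atomless marginals, then $\Delta_n(C(I))\to J^*$ almost surely.*

**Proof.** (a) Apply Theorem 1 to the sets $L$ of Proposition 4, with $\varepsilon=1,1/2,1/3,\ldots$

(b) It suffices to prove that $\liminf_n\Delta_n(C(I))\ge J(x)$ almost surely for each fixed $x$. We can then apply this to a sequence of curves whose jumps tend to $J^*$. By symmetry, assume that $S_H^\circ(x)=P(X<x)$.

Let $x_n$ be the pointwise maximum of $x-1$ and of those $X_i$, $i\le n$, that satisfy $X_i\le x$. Then $x_n\le x$. Each of $X_1,\ldots,X_n$ that is below $x$ is below $x_n$, and each that is above $x$ is above $x_n$. Hence
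$$S_{n,H}(x_n)\ge S_{n,H}(x).\tag{4}$$

Let $A=\{y:\max_t(y-x)(t)=0\}$ be the closed set of curves touching $x$ from below. For $y\in A$, let $T(y)$ be the first time at which $y$ equals $x$. The map $T$ is Borel, since
$$\{y\in A:T(y)\le s\}=\{y\in A:\max_{t\le s}(y-x)(t)=0\}$$
is closed for each $s\in I$. Therefore
$$B=\{(y,z)\in A\times C(I):z(T(y))=x(T(y))\}$$
is a Borel set. For each fixed $y$, its section is $P$-null because the marginals are atomless. By Fubini's theorem, almost surely all the sets $N_i=\{y:(y,X_i)\in B\}$ are $P$-null.

Suppose that $y\le x_n$ but that $y<x$ fails. Then $y\in A$, and at $t=T(y)$,
$$x(t)=y(t)\le x_n(t)\le x(t).$$
So $X_i(t)=x(t)$ for some $i\le n$, which means that $y\in N_i$. Consequently, almost surely,
$$S_H(x_n)\le P\{y:y\le x_n\}\le P(X<x)=S_H^\circ(x).$$
With (4) and the strong law, this gives $\Delta_n(C(I))\ge S_{n,H}(x)-S_H^\circ(x)\to J(x)$. □

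**Corollary 1.** *If $P$ has atomless marginals, the following are equivalent:*

(i) *$S_H$ is continuous on $C(I)$;*

(ii) *$\Delta_n(E)\to0$ almost surely for every equicontinuous $E$;*

(iii) *$\Delta_n(C(I))\to0$ almost surely.*

**Proof.** Theorem 1 shows that (i) implies (ii), and Proposition 4 shows that (ii) implies (iii). By Theorem 3(b), (iii) forces $J^*=0$, which is (i) by Proposition 3. □

The marginal assumption in Theorem 3(b) and Corollary 1 cannot be replaced by C1. Take $X(t)=Zt$ on $[0,1]$ with $Z$ standard normal. Then C1 holds, and $S_H$ is discontinuous because $S_H(0)=1/2$ and $S_H(-\delta)=0$. But each of the events $X\le x$ and $X\ge x$ is either empty or says that $Z$ belongs to a half-line. The classical Glivenko–Cantelli theorem therefore gives (iii).

## 6. Examples

The first case below bounds the differences that the original argument needed C1 to control. Thus the theorem of LPR is also obtained under that repair of its hypothesis.

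**Proposition 5.** *In each of the following cases, $S_H$ is continuous on $C(I)$, and hence $\Delta_n(C(I))\to0$ almost surely.*

(a) *For each $x\in C(I)$, as $\delta\downarrow0$,*
$$P(X\le x)-P(X\le x-\delta)\to0\quad\text{and}\quad P(X\ge x)-P(X\ge x+\delta)\to0.$$

(b) *$X=Y+Zg$, where $Y$ is a random element of $C(I)$, $g\in C(I)$ is fixed and strictly positive, and $Z$ is an atomless real random variable independent of $Y$.*

(c) *$X$ is Gaussian with continuous paths, and there is $t_0\in I$ such that $\operatorname{Cov}(X(t),X(t_0))>0$ for all $t\in I$.*

**Proof.** By Proposition 3 and Theorem 3(a), it suffices to show that $J\equiv0$. In case (a), this follows from (1).

In case (b), put $W=\min_t\,(x(t)-Y(t))/g(t)$. The events $X\le x$ and $X<x$ are $Z\le W$ and $Z<W$, and $P(Z=W)=0$ by independence. The reversed order is handled in the same way.

Case (c) reduces to (b). Take $Z=X(t_0)$ and $g(t)=\operatorname{Cov}(X(t),Z)/\operatorname{Var}(Z)$, which is continuous and positive. Then $Y=X-Zg$ is jointly Gaussian with $Z$ and uncorrelated with it, hence independent of it. □

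For continuous paths on an interval, case (b) with $g=1$ contains Theorem 1 of Kuelbs and Zinn (2015), without requiring a density for $Z$ or any condition on $E$. Their results for other path spaces and their rates of convergence are not covered here. Case (c) includes the basic simulation model M0 of LPR, whose covariance is $e^{-|t-s|}$.

## 7. Conclusions

Condition C1 does not imply uniform consistency of the half-region depth, even on a compact set of Lipschitz curves. Continuity of the population depth does, and the proof needs only countably many applications of the strong law and one subsequence argument. When the marginals are atomless, continuity is equivalent to uniform consistency on all equicontinuous sets, so no weaker hypothesis can repair the theorem within that class of processes. No such characterization is claimed when the marginals have atoms.
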